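# Global Guarantees for an Augmented Lagrangian Method for Cardinality-Constrained Problems under Restricted Strong Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

The safeguarded augmented Lagrangian method, applied to the continuous reformulation of a cardinality constraint $\|x\|_0\le s$, is known to produce stationary points. Every support carries such a point, so this gives no information on the objective value. We bound that value for smooth objectives with restricted condition number $\kappa$ and no side constraints other than sign constraints. The method starts at $(x,y)=(0,e)$ with zero multipliers and a large penalty parameter. Its first subproblem is solved accurately by short gradient steps, and the later ones by any warm-started descent method. For every $r\le s/(128\kappa)$, the optimality gap of each limit point is then at most $1+O(\kappa r/s)$ times that of the best $r$-sparse point. The order $\kappa r/s$ is sharp. In particular, the iterates converge to the global minimizer if it has fewer than $s/(64\kappa)$ nonzero entries. For incoherent least squares problems with small noise, we also prove convergence to the global minimizer when the cardinality constraint is active.

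## 1 Introduction

Burdakov, Kanzow and Schwartz [7] replace the constraint $\|x\|_0\le s$ by the smooth conditions $x\circ y=0$, $y\le e$ and $e^Ty\ge n-s$ (in their version, also $y\ge0$). This makes *cardinality-constrained problems* (CC) accessible to nonlinear programming software. Kanzow, Raharja and Schwartz [12] asked whether a general-purpose *augmented Lagrangian method* (ALM) is an adequate solver for the resulting program. They proved that its feasible limit points are CC-M-stationary under a quasinormality condition. In their experiments, the method often returned better objective values than specialized regularization schemes.

Stationarity cannot explain this observation. In the setting considered below, each of the $\binom ns$ supports carries a CC-M-stationary point. The starting point $(0,e)$ of the portfolio experiments in [12] is even a local minimizer of the reformulation there, whatever the objective. Later work on ALMs for CC has developed sequential optimality conditions [13], subproblems that retain the sparse set [11], second-order conditions [16], and exchange steps aimed at B-stationarity [5, 6]. These conclusions are local as well. We know of no result that compares the output of the ALM from [12], run with a local subproblem solver, with the global optimum.

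Such comparisons do exist for algorithms designed around sparsity. Let $v(r)$ be the optimal value under the constraint $\|x\|_0\le r$, and let $\kappa$ be the restricted condition number. Iterative hard thresholding reaches the level $v(r)$ with a budget $s$ of order $\kappa^2r$ [10]. Optimized thresholding [15] and adaptive regularization [2, 3] need only $s=O(\kappa r)$. Under a small-set expansion hypothesis, no polynomial-time method achieves a smaller power of $\kappa$ [14]. These algorithms all sort or threshold coordinates explicitly.

We show that the ALM, which does neither, has a global guarantee with a budget of the same order $\kappa r$. We allow sign constraints but no other side constraints. We also fix several choices that [12] leaves to the user: the starting point and initial multipliers, a large initial penalty parameter, a small first tolerance, short gradient steps in the first subproblem, and warm-started descent afterwards. Every limit point $\hat x$ is then feasible and satisfies
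$$
f(\hat x)-v(r)\le 64\,\frac{\kappa r}{s}\,\big(f(\hat x)-v(s)\big)\qquad\text{for all } r=1,\dots,s. \tag{1.1}
$$
If an additive error $\delta$ is accepted, a penalty parameter that is polynomial in the data and in $1/\delta$ suffices. The bound yields exact sparse recovery from $O(s\log(2n/s))$ Gaussian measurements for vectors with fewer than $s/128$ nonzero entries. The specialized methods need no right-hand side in (1.1), but we show that for the ALM it is necessary up to the value of the constant. A second theorem dispenses with the slack between $r$ and $s$ for incoherent least squares problems with small noise.

Since the reformulation has poor local minimizers, the proofs have to follow the trajectory of the method. Informally, the gradient method accumulates the squared partial derivative $(\partial_jf)^2$ in the quantity $1-y_j^4$, and it releases $x_j$ when $y_j$ approaches zero. The coordinates compete through the multiplier of $e^Ty\ge n-s$. Our main tool is a potential function of $y$ alone. It shows that a good objective value is reached before this competition has used up half of the budget.

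The estimates relating partial derivatives to optimality gaps are adapted from the analysis of greedy selection [17], and coherence conditions are familiar from [18]. The closest earlier idea is that of Axiotis and Sviridenko [3]. They combine hard thresholding with a weighted $\ell_2$ term whose weights start at one and are lowered by a purpose-built rule. Here the numbers $y_j^2$ play a similar role, but their evolution is dictated by the augmented Lagrangian. Implicit sparse recovery by gradient descent has also been studied for Hadamard parametrizations [19], which involve no cardinality constraint.

Section 2 collects the assumptions, and Section 3 states the algorithm. We prove (1.1) in Section 4. Section 5 treats sharpness and least squares problems, and Section 6 discusses the scope of the results.

*Notation:* We write $e$ for the all-ones vector, $\circ$ for the componentwise product, $a_+$ for the componentwise positive part, and $\Pi_Z$ for the projection onto a closed convex set $Z$. The norm $\|\cdot\|$ is Euclidean. The vector $x_S$ agrees with $x$ on the index set $S$ and vanishes elsewhere. For $z\ne0$, we set $z_{\min}:=\min\{|z_i| : z_i\neq0\}$.

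## 2 Preliminaries

Let $1\le s<n$, let $I_+\subseteq\{1,\dots,n\}$ be possibly empty, and put $X:=\{x\in\mathbb R^n : x_j\ge0 \text{ for } j\in I_+\}$. We study the problem
$$
\min_x f(x)\quad\text{s.t.}\quad x\in X,\quad \|x\|_0\le s \tag{2.1}
$$
through the reformulation used in [12],
$$
\min_{x,y} f(x)\quad\text{s.t.}\quad x\in X,\quad n-e^Ty\le s,\quad y\le e,\quad x\circ y=0. \tag{2.2}
$$
If $(x,y)$ is feasible for (2.2), then $x$ is feasible for (2.1). For $r\le s$, let
$$
v(r):=\min\{f(x) : x\in X,\ \|x\|_0\le r\}.
$$
The following assumption is in force throughout.

**Assumption 2.1.**

(a) The function $f:\mathbb R^n\to[0,\infty)$ is differentiable, and $\nabla f$ is Lipschitz continuous with constant $\Lambda$.

(b) There are $0<\mu\le L$ such that all $x,z\in X$ with $\|x\|_0,\|z\|_0\le s$ satisfy
$$
\tfrac\mu2\|z-x\|^2\le f(z)-f(x)-\nabla f(x)^T(z-x)\le\tfrac L2\|z-x\|^2. \tag{2.3}
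$$

We put $\kappa:=L/\mu$ and $D:=\max\{1,f(0)\}$. Part (b) is restricted strong convexity and smoothness in the form used in [15]. It can hold for underdetermined least squares problems, and $L$ can be much smaller than $\Lambda$. Part (a) implies
$$
\|\nabla f(x)\|^2\le2\Lambda f(x)\qquad\text{for all }x\in\mathbb R^n. \tag{2.4}
$$

In our setting, a feasible point $\hat x$ of (2.1) is *CC-M-stationary* in the sense of [12] exactly if $\partial_jf(\hat x)=0$ for all $j\in\operatorname{supp}\hat x$. By (2.3), such a point is the unique minimizer of $f$ among the points of $X$ supported in $\operatorname{supp}\hat x$. Hence there are only finitely many CC-M-stationary points. They include all global minimizers of (2.1).

## 3 The Augmented Lagrangian Method

Write $w=(x,y)\in W:=X\times\mathbb R^n$ and
$$
G(w):=(n-s-e^Ty,\ y-e,\ x\circ y),\qquad K:=\mathbb R_+\times\mathbb R^n_+\times\mathbb R^n .
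$$
The constraint violation $\pi(w):=\|\Pi_KG(w)\|$ satisfies
$$
\|x\circ y\|\le\pi(w),\qquad y_j\le1+\pi(w),\qquad \sum_j(1-y_j)_+\le s+\sqrt{n+1}\,\pi(w). \tag{3.1}
$$
For $\lambda=(\zeta,\eta,\gamma)\in K$ and $\alpha>0$, the Powell–Hestenes–Rockafellar function is
$$
\mathcal L(w,\lambda;\alpha):=f(x)+\frac1{2\alpha}\big\|\Pi_K\big(\lambda+\alpha G(w)\big)\big\|^2 .
$$
The sign constraints remain in the subproblems, as is customary for bounds [4]. We denote the normal cone of $W$ by $N_W$.

**Algorithm 3.1** (Safeguarded ALM).

$(S_0)$ Choose $M\ge0$, $\tau\in(0,1)$, $\sigma>1$, $\alpha_1\ge1$ and $\{\epsilon_k\}\subseteq(0,1]$ with $\epsilon_k\to0$. Set $w^0:=(0,e)$, $\bar\lambda^1:=0$ and $k:=1$.

$(S_1)$ With $\mathcal L_k:=\mathcal L(\cdot,\bar\lambda^k;\alpha_k)$, find $w^k=(x^k,y^k)\in W$ such that $\mathcal L_k(w^k)\le\mathcal L_k(w^{k-1})$ and
$$
\operatorname{dist}\big(-\nabla\mathcal L_k(w^k),N_W(w^k)\big)\le\epsilon_k. \tag{3.2}
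$$
For $k=1$, use Algorithm 3.2.

$(S_2)$ Set $\lambda^k=(\zeta^k,\eta^k,\gamma^k):=\Pi_K(\bar\lambda^k+\alpha_kG(w^k))$.

$(S_3)$ Set $\theta_k:=\alpha_k^{-1}\max\{|\zeta^k-\bar\zeta^k|,\|\eta^k-\bar\eta^k\|,\|\gamma^k-\bar\gamma^k\|\}$. Take $\alpha_{k+1}:=\alpha_k$ if $k=1$ or $\theta_k\le\tau\theta_{k-1}$, and $\alpha_{k+1}:=\sigma\alpha_k$ otherwise.

$(S_4)$ Pick any $\bar\lambda^{k+1}\in K$ with $\|\bar\lambda^{k+1}\|\le M$, increase $k$ by one, and return to $(S_1)$.

For $I_+=\emptyset$, this is the method of [12] with a particular initialization and a rule for the subproblems. Step $(S_4)$ covers the usual projection of $\lambda^k$ onto a safeguarding box. The descent requirement in $(S_1)$ holds for any warm-started monotone solver, and a similar condition is used in [9].

**Algorithm 3.2** (Gradient method for $Q:=\mathcal L_1$). Fix $\beta\in(0,\frac12]$ and $0<\bar t\le\beta/(400D)$, and start at $w=(0,e)$. As long as $w=(x,y)$ violates (3.2) for $k=1$, choose $t\in(0,\bar t\,]$ and $x^+\in X$ such that $w^+:=(x^+,\,y-t\nabla_yQ(w))$ satisfies
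$$
Q(w^+)\le Q(w)-\beta\,\nabla Q(w)^T\big(w-\Pi_W(w-t\nabla Q(w))\big), \tag{3.3}
$$
and replace $w$ by $w^+$. Return the last iterate as $w^1$.

The choice $w^+=\Pi_W(w-t\nabla Q(w))$ gives the projected gradient method with the Armijo rule. Any further improvement of $x^+$, for example by Newton steps, is also permitted.

From now on, $C\ge1$ denotes a number that may change between occurrences. It depends only on, and is bounded by a fixed polynomial in,
$$
n,\quad \Lambda,\quad 1/\mu,\quad D,\quad M,\quad \sigma,\quad 1/(\sigma-1),\quad 1/(1-\tau),\quad 1/\bar t .
$$
A hypothesis such as $\alpha_1\ge C$ means that the statement holds for a suitable number of this kind.

## 4 Convergence Analysis

We first show that the outer iterations essentially preserve the value reached in the first subproblem. We then estimate that value.

### 4.1 The Outer Iterations

Since $\Pi_K$ is nonexpansive and positively homogeneous,
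$$
\Big|\,\|\Pi_K(\bar\lambda^k+\alpha_kG(w))\|-\alpha_k\pi(w)\Big|\le\|\bar\lambda^k\|\le M. \tag{4.1}
$$
A componentwise comparison also gives
$$
\pi(w^k)\le\|\lambda^k-\bar\lambda^k\|/\alpha_k\le2\theta_k. \tag{4.2}
$$

**Lemma 4.1.** *Let $\alpha_k\ge C$. Then every $w\in W$ with $\mathcal L_k(w)\le D+1$ satisfies $\|w\|\le C$. If $\mathcal L_k(w^k)\le D+1$, then $\|\gamma^k\circ x^k\|\le C$ and $\theta_k\le C\alpha_k^{-2/3}$.*

*Proof.* We omit the index $k$. The bound on $\mathcal L$ and (4.1) give $f(x)\le D+1$ and $\pi(w)\le C\alpha^{-1/2}$. By (3.1), we may therefore assume $y\le2e$ and $\sum_j(1-y_j)_+\le s+\frac14$. In particular, $\|y\|\le C$.

The set $S:=\{j : y_j\le\frac1{2n}\}$ has at most $s$ elements, because $(s+1)(1-\frac1{2n})\ge s+\frac12$. Moreover, $\|x-x_S\|\le2n\pi(w)\le C$. Assumption 2.1(a) and (2.4) yield $f(x_S)\le C$. Applying (2.3) to $0$ and $x_S$, we get $\|x_S\|\le C$. Hence $\|x\|\le C_1$ for a constant $C_1$ of type $C$.

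Now let $w=w^k$. The partial gradients of $\mathcal L_k$ at $w$ are $\nabla f(x)+\gamma\circ y$ and $\gamma\circ x-\zeta e+\eta$. By (3.2) and (2.4), there is a constant $C_2$ of type $C$ with
$$
|\gamma_jx_j-\zeta+\eta_j|\le1\ \text{ for all } j,\qquad |\gamma_jy_j|\le C_2\ \text{ whenever } x_j\ne0. \tag{4.3}
$$

Suppose that $\zeta>M+1+C_1\max\{M,2nC_2\}$. Then $\zeta>\bar\zeta$, and thus $\sum_j(1-y_j)>s$. Take any $j$ with $y_j\le1$. We have $\eta_j\le M$, so (4.3) gives $\gamma_jx_j>C_1\max\{M,2nC_2\}$. This implies $x_j\neq0$ and $|\gamma_j|>2nC_2$, hence $j\in S$. It also implies $\alpha x_j^2y_j=\gamma_jx_j-\bar\gamma_jx_j>0$, hence $y_j>0$. Consequently $\sum_j(1-y_j)\le|S|\le s$, a contradiction. Thus $\zeta\le C$.

If $y_j\le1$, then $\eta_j\le M$. If $y_j>1$, then (4.3) gives $|\gamma_jx_j|\le C_1C_2$ and therefore $\eta_j\le C$. Using (4.3) again, we obtain $\|\gamma\circ x\|\le C$. Finally, $\gamma_j=\bar\gamma_j$ if $x_j=0$, and otherwise
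$$
\gamma_j^2\,|\gamma_j-\bar\gamma_j|=\alpha\,|\gamma_jx_j|\,|\gamma_jy_j|\le C\alpha .
$$
Hence $\|\lambda\|\le C\alpha^{1/3}$, which proves the bound on $\theta_k$. ∎

**Proposition 4.2.** *Let $\alpha_1\ge C$. Then $\{w^k\}$ is bounded. Every limit point $(\hat x,\hat y)$ is feasible for (2.2), the point $\hat x$ is CC-M-stationary, and*
$$
f(\hat x)\le Q(w^1)+C\alpha_1^{-1/3}.
$$

*Proof.* The descent requirement, (4.1) and (4.2) give
$$
f(x^{k+1})+\frac{\|\lambda^{k+1}\|^2}{2\alpha_{k+1}}\le\mathcal L_{k+1}(w^k)\le f(x^k)+\frac{(\|\bar\lambda^{k+1}\|+2\alpha_{k+1}\theta_k)^2}{2\alpha_{k+1}}. \tag{4.4}
$$
By (4.2), we also have $\|\lambda^{k+1}\|^2\ge\|\bar\lambda^{k+1}\|^2-4M\alpha_{k+1}\theta_{k+1}$. Therefore
$$
f(x^{k+1})\le f(x^k)+2M(\theta_k+\theta_{k+1})+2\sigma\alpha_k\theta_k^2. \tag{4.5}
$$

We prove $\mathcal L_k(w^k)\le D+1$ by induction. For $k=1$, it follows from $Q(w^1)\le Q(w^0)=f(0)$. Assume it for the indices $1,\dots,k$, and split these into maximal blocks of consecutive indices with a common penalty parameter. In a block with parameter $\alpha$, Lemma 4.1 gives $\theta_i\le C\alpha^{-2/3}$. Moreover, $\theta_i\le\tau\theta_{i-1}$ for every index of the block other than the first and the last. The sum of $\theta_i+\alpha_i\theta_i^2$ over the block is thus at most $C\alpha^{-1/3}$. The parameters of successive blocks differ by the factor $\sigma$, so
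$$
\sum_{i=1}^k(\theta_i+\alpha_i\theta_i^2)\le C\alpha_1^{-1/3}, \tag{4.6}
$$
with $C$ independent of $k$. By (4.5),
$$
f(x^k)\le f(x^1)+C\alpha_1^{-1/3}\le Q(w^1)+C\alpha_1^{-1/3}. \tag{4.7}
$$
Now (4.4) yields
$$
\mathcal L_{k+1}(w^{k+1})\le\mathcal L_{k+1}(w^k)\le f(x^k)+M^2/\alpha_1+4\sigma\alpha_k\theta_k^2\le D+C\alpha_1^{-1/3}\le D+1,
$$
which completes the induction.

Boundedness follows from Lemma 4.1, and the estimate for $f(\hat x)$ from (4.7). By (4.6), $\theta_k\to0$, so (4.2) shows that limit points are feasible. Let $\hat x_j\neq0$. Along a subsequence converging to $(\hat x,\hat y)$, the numbers $\gamma_j^k$ are bounded by Lemma 4.1, and $y_j^k\to0$. Eventually $x_j^k\ne0$, and then $|\partial_jf(x^k)+\gamma_j^ky_j^k|\le\epsilon_k$. Hence $\partial_jf(\hat x)=0$. ∎

**Remark 4.3.** For $\alpha_1\ge C$, step $(S_1)$ can always be carried out by the projected gradient method, halving $t$ from $\bar t$ until the Armijo condition holds. Indeed, the preceding proof places $w^{k-1}$ in the level set of Lemma 4.1. On a ball containing the unit neighborhood of this set, $\nabla\mathcal L_k$ is bounded by $C\alpha_k$ and has Lipschitz constant $C\alpha_k$. The accepted steps therefore satisfy $t\ge1/(C\alpha_k)$, and the residual in (3.2) at $w^+$ is at most $C\alpha_k\|w^+-w\|$. Since $\sum\|w^+-w\|^2\le\bar t(D+1)/\beta\le1$, at most $C\alpha_k^2/\epsilon_k^2$ steps are needed.

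### 4.2 The First Subproblem

In this subsection, $\alpha:=\alpha_1$, and *iterate* refers to Algorithm 3.2. For an iterate $w=(x,y)$, put
$$
\zeta:=\alpha(n-s-e^Ty)_+,\qquad \eta:=\alpha(y-e)_+,\qquad p:=\alpha\,x\circ y\circ y,\qquad q:=\nabla_yQ(w),
$$
and $P:=Q(w)-f(x)=\frac\alpha2\pi(w)^2$. Then $\nabla_xQ(w)=\nabla f(x)+p$, and
$$
q_j=\alpha x_j^2y_j-\zeta+\eta_j,\qquad y_j^3q_j=\frac{p_j^2}{\alpha}+y_j^3(\eta_j-\zeta). \tag{4.8}
$$
Furthermore,
$$
y^Tq=2P-(n-s)\zeta+e^T\eta\ge2P-n\zeta. \tag{4.9}
$$

At each iterate we split $\nabla_xQ(w)=a+\nu$, where $\nu\ge0$ is supported in $I_+$. If a step of length $t$ is taken from $w$, we let $\nu_j:=\partial_{x_j}Q(w)$ for those $j\in I_+$ with $x_j<t\,\partial_{x_j}Q(w)$, and $\nu_j:=0$ otherwise. At the last iterate, (3.2) allows us to choose $\nu$ with $\nu^Tx=0$ and $\|a\|^2+\|q\|^2\le\epsilon_1^2$. In both cases we set
$$
\mathcal E:=\bar t\,\|a\|^2+\nu^Tx\ge0 .
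$$

**Lemma 4.4.** *Let $\alpha\ge C$. Summing over all steps, we have*
$$
\sum\big(t\,\mathcal E+t^2\|q\|^2\big)\le\tfrac1{400}. \tag{4.10}
$$
*In particular, no step changes a component of $y$ by more than $\frac1{20}$. Every iterate satisfies*
$$
y\in Y:=\big[-\tfrac1{20},\tfrac{51}{50}\big]^n,\qquad\sum_j(1-y_j)_+\le s+\tfrac1{50}.
$$
*At the last iterate, $\mathcal E\le\epsilon_1$ and $\|q\|\le\epsilon_1$.*

*Proof.* The inner product in (3.3) equals $t\|a\|^2+\nu^Tx+t\|q\|^2$. Since $0\le Q\le D$ along the iterates, these numbers sum to at most $D/\beta$. Multiplying by $\bar t$ and using $t\le\bar t$ gives (4.10).

The upper bounds involving $y$ follow from (3.1) and $\pi(w)^2\le2D/\alpha$. If $y_j\ge0$, then $y_j^+\ge-\frac1{20}$. If $y_j<0$, then $q_j\le0$ by (4.8), so $y_j^+\ge y_j$. This proves the lower bound by induction. The last assertion follows from the choice of $\nu$ and from $\bar t,\epsilon_1\le1$. ∎

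The vector $x$ is usually dense, so we apply (2.3) to a truncation. Define
$$
H:=\{j : y_j<\tfrac12\},\qquad\tilde x:=x_H,\qquad u:=\Pi_X(-\nabla f(\tilde x)).
$$

**Lemma 4.5.** *Let $\alpha\ge C$, and consider an iterate with $|H|\le s$. Then*
$$
|f(x)-f(\tilde x)|\le C\alpha^{-1/2},\qquad \sum_j\big(p_j^2-\tfrac54u_j^2\big)_+\le3\alpha\mathcal E+C\alpha^{-1}. \tag{4.11}
$$
*Further, let $z\in X$ be supported in a set $R$ with $|R|\le s$. Let $0<b\le n$ and $c\ge\frac1{200n}$, and define*
$$
U(y):=\frac b4\sum_{i\in R}y_i^4+\frac c2\|y\|^2,\qquad\omega:=\frac{8\mu b}5 .
$$
*Then*
$$
\alpha\nabla U(y)^Tq\ge\omega\big(Q(w)-f(z)\big)-\big(1.07\,b|R|+cn\big)\alpha\zeta-\alpha\mathcal E-C\alpha^{-1/2}. \tag{4.12}
$$

*Proof.* We have $\|x-\tilde x\|^2\le4\|x\circ y\|^2\le8D/\alpha$. Together with Assumption 2.1(a) and (2.4), this gives the first estimate. The vector $h:=a+\nabla f(\tilde x)-\nabla f(x)$ satisfies
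$$
\nabla f(\tilde x)=h+\nu-p,\qquad\|h\|^2\le2\|a\|^2+C/\alpha. \tag{4.13}
$$

For $j\notin I_+$, we have $-\partial_jf(\tilde x)=u_j$. For $j\in I_+$, we have $-\partial_jf(\tilde x)\le u_j$ and $p_j\ge0$. In both cases, (4.13) implies $p_j^2\le p_j(u_j+h_j)+p_j\nu_j$. Young's inequality then gives
$$
p_j^2\le(u_j+h_j)^2+2p_j\nu_j\le\tfrac54u_j^2+5h_j^2+2\alpha y_j^2\nu_jx_j .
$$
Since $2y_j^2\le3$ and $\alpha\bar t\ge4$ for $\alpha\ge C$, the second estimate in (4.11) follows.

Next, $\nu^T(z-\tilde x)\ge-\nu^Tx$. For $j\notin R$, we have $-p_j(z_j-\tilde x_j)=p_j\tilde x_j\ge0$. Hence (2.3) and (4.13) yield
$$
f(z)\ge f(\tilde x)-\nu^Tx+(h-p_R)^T(z-\tilde x)+\tfrac\mu2\|z-\tilde x\|^2\ge f(\tilde x)-\nu^Tx-\frac{\|h-p_R\|^2}{2\mu}.
$$
Using $\|h-p_R\|^2\le\frac54\|p_R\|^2+5\|h\|^2$, we obtain
$$
b\|p_R\|^2\ge\omega\big(f(\tilde x)-f(z)-\nu^Tx\big)-4b\|h\|^2 .
$$
On the other hand, (4.8), (4.9), $y_i^3\eta_i\ge0$ and $y_i^3\le1.07$ show that
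$$
\alpha\nabla U(y)^Tq\ge b\|p_R\|^2+2\alpha cP-(1.07\,b|R|+cn)\alpha\zeta .
$$
Since $\mu\le\Lambda$, we have $\omega\le C$. For $\alpha\ge C$, it follows that $2\alpha c\ge\omega$, $\alpha\ge\omega$ and $\alpha\bar t\ge8b$. Combining the last two displays with (4.13) and $f(\tilde x)+P\ge Q(w)-C\alpha^{-1/2}$ proves (4.12). ∎

By (4.12), the function $U$ decreases while $Q$ exceeds $f(z)$, apart from small errors and the term containing $\zeta$. We now add a function that absorbs this term and also controls the size of $H$.

**Proposition 4.6.** *Let $r\ge1$ be an integer with $\rho:=64\kappa r/s\le1$, and put*
$$
\Gamma(\xi):=\xi-v(r)-\rho\big(\xi-v(s)\big).
$$
*If $\delta\in(0,1]$, $\alpha\ge C/\delta^2$ and $\epsilon_1\le\delta/(C\alpha)$, then $\Gamma(Q(w^1))<\delta$.*

*Proof.* Suppose not. Since $\Gamma$ is nondecreasing and $Q$ does not increase, every iterate satisfies $\Gamma(Q(w))\ge\delta$.

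Let $z$ attain $v(r)$, and let $R\supseteq\operatorname{supp}z$ have $r$ elements. Define $U$ and $\omega$ as in Lemma 4.5, with
$$
b:=\frac{s}{20r}\ge3.2,\qquad c:=\frac{s}{200n}.
$$
Then $\omega\ge\mu$ and $\omega\rho=5.12L$. Let $\chi(\xi):=1-\xi$ on $[0,1]$ and $\chi:=0$ elsewhere, and set
$$
\psi(\xi):=\int_\xi^\infty\vartheta^3\chi(\vartheta)\,d\vartheta,\qquad V(y):=U(y)+\sum_{j=1}^n\psi(y_j).
$$
The function $\psi$ is nonnegative and nonincreasing, $\psi(\frac12)=\frac{13}{320}>\frac1{25}$, and $\psi'$ is Lipschitz continuous with constant $1$. On $Y$, we therefore have $\|\nabla V\|\le C$, and $\nabla V$ has Lipschitz constant $1+3.13b+c\le4b$. Also, $V(e)=\frac s{80}+\frac s{400}=\frac{3s}{200}$.

*Step 1: Every iterate with $V(y)\le s/50$ satisfies*
$$
\nabla V(y)^Tq\ge\frac{\mu\delta}{2\alpha}-4\mathcal E. \tag{4.14}
$$

Since $|H|\,\psi(\frac12)\le V(y)$, we have $|H|<s/2$. Write $\chi_j:=\chi(y_j)$, and note that $\chi_j\eta_j=0$. By (4.8) and (4.12),
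$$
\alpha\nabla V(y)^Tq\ge\omega\big(Q(w)-v(r)\big)-\sum_j\chi_jp_j^2+\alpha\zeta\Big(\sum_j\chi_jy_j^3-0.0585\,s\Big)-\alpha\mathcal E-C\alpha^{-1/2}. \tag{4.15}
$$

The term containing $\zeta$ is nonnegative. Indeed, if $\zeta>0$, then $\sum_j(1-y_j)>s$, and so
$$
\sum_j\chi_jy_j^3\ge\frac18\sum_{j\notin H}(1-y_j)\ge\frac18\Big(s-\frac{21}{20}\cdot\frac s2\Big)=\frac{19s}{320}>0.0585\,s .
$$

To bound $\sum_j\chi_jp_j^2$, let $J$ index $\lceil s/2\rceil$ entries of $u$ of largest modulus. The point $\tilde x+u_J/L$ lies in $X$ and has at most $s$ nonzero entries. Since $\nabla f(\tilde x)^Tu_J=-\|u_J\|^2$, the upper bound in (2.3) gives
$$
\|u_J\|^2\le2L\big(f(\tilde x)-v(s)\big).
$$
By Lemma 4.4, the weights $\chi_j/2.04$ lie in $[0,1]$ and sum to at most $s/2\le|J|$. Hence $\sum_j\chi_ju_j^2\le2.04\|u_J\|^2$. Using (4.11), $f(\tilde x)\ge v(s)$ and $5.1L\le\omega\rho\le C$, we obtain
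$$
\sum_j\chi_jp_j^2\le5.1L\big(f(\tilde x)-v(s)\big)+3\alpha\mathcal E+\frac C\alpha\le\omega\rho\big(Q(w)-v(s)\big)+3\alpha\mathcal E+C\alpha^{-1/2}.
$$
Inserting this into (4.15) gives
$$
\alpha\nabla V(y)^Tq\ge\omega\,\Gamma(Q(w))-4\alpha\mathcal E-C\alpha^{-1/2}.
$$
This implies (4.14) for $\alpha\ge C/\delta^2$.

*Step 2: Every iterate satisfies $V(y)\le s/50$.*

If this holds at an iterate from which a step is taken, then (4.14) gives
$$
V(y^+)\le V(y)-t\nabla V(y)^Tq+2bt^2\|q\|^2\le V(y)+2b\big(t\mathcal E+t^2\|q\|^2\big).
$$
By induction and (4.10), $V$ never exceeds $\frac{3s}{200}+\frac{b}{200}\le\frac s{50}$.

*Step 3: Conclusion.*

By Step 2, inequality (4.14) holds at the last iterate. Lemma 4.4 then gives $\mu\delta/(2\alpha)\le C\epsilon_1$. This contradicts the assumption on $\epsilon_1$ if the constant in that assumption is large enough. ∎

### 4.3 The Global Estimate

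**Theorem 4.7.** *Let Assumption 2.1 hold, let $\delta\in(0,1]$, and run Algorithm 3.1 with*
$$
\alpha_1\ge C/\delta^3,\qquad\epsilon_1\le\delta/(C\alpha_1). \tag{4.16}
$$
*Then $\{(x^k,y^k)\}$ is bounded. Every limit point $(\hat x,\hat y)$ is feasible for (2.2), the point $\hat x$ is CC-M-stationary, and*
$$
f(\hat x)-v(r)\le64\,\frac{\kappa r}{s}\big(f(\hat x)-v(s)\big)+\delta\qquad\text{for all }r=1,\dots,s. \tag{4.17}
$$
*Moreover, there is a $\delta_0>0$, depending only on problem (2.1) and on $\kappa$, such that the term $\delta$ in (4.17) can be omitted whenever $\delta\le\delta_0$.*

*Proof.* The first assertions are part of Proposition 4.2. Fix $r$, and define $\rho$ and $\Gamma$ by the formulas in Proposition 4.6. If $\rho>1$, then (4.17) follows from $v(r)\ge v(s)$ and $f(\hat x)\ge v(s)$. Otherwise, $\Gamma$ is affine with slope in $[0,1]$. Proposition 4.2 and Proposition 4.6, applied with $\delta/2$, give
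$$
\Gamma(f(\hat x))\le\Gamma(Q(w^1))+C\alpha_1^{-1/3}\le\delta .
$$

As $r$ ranges over $1,\dots,s$ and $x$ over the CC-M-stationary points, $\Gamma(f(x))$ takes finitely many values. Any $\delta_0\in(0,1]$ below all the positive ones has the required property. ∎

**Corollary 4.8.** *In the setting of Theorem 4.7, let $r\ge1$ satisfy $\rho:=64\kappa r/s<1$, and let $z\in X$ with $\|z\|_0\le r$.*

(a) *If $\delta\le\delta_0$, then $f(\hat x)-v(s)\le\big(f(z)-v(s)\big)/(1-\rho)$.*

(b) *Let $z$ be a global minimizer of (2.1). If $\delta\le\delta_0$, or if $z\neq0$ and $\delta<(1-\rho)\mu z_{\min}^2/2$, then $x^k\to z$.*

(c) *If $\delta\le\delta_0$ and $\rho\le\frac12$, then $\|\hat x-z\|\le4\sqrt s\,\|\nabla f(z)\|_\infty/\mu$.*

*Proof.* Part (a) is a rearrangement of (4.17) without the term $\delta$, combined with $v(r)\le f(z)$.

(b) Since $\|z\|_0<s$, the point $z$ is optimal along each coordinate direction that is feasible for $X$. As $X$ is a product of intervals, $\nabla f(z)^T(\hat x-z)\ge0$. Thus (2.3) gives $\frac\mu2\|\hat x-z\|^2\le f(\hat x)-v(s)$.

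If $\delta\le\delta_0$, the right-hand side vanishes by (a). In the other case, it is at most $\delta/(1-\rho)$ by (4.17). Then $\|\hat x-z\|<z_{\min}$, so $\operatorname{supp}z\subseteq\operatorname{supp}\hat x$. Since $\hat x$ is the unique minimizer on its support, again $\hat x=z$. Hence $z$ is the only limit point of the bounded sequence $\{x^k\}$.

(c) Put $B:=\sqrt{2s}\,\|\nabla f(z)\|_\infty$. By (2.3), every feasible point $x$ of (2.1) satisfies
$$
f(x)-f(z)\ge\tfrac\mu2\|x-z\|^2-B\|x-z\|\ge-B^2/(2\mu).
$$
Part (a) therefore gives $f(\hat x)-f(z)\le f(z)-v(s)\le B^2/(2\mu)$. Taking $x=\hat x$ in the display, we get $\|\hat x-z\|\le(1+\sqrt2)B/\mu$, which implies the claim. ∎

## 5 Sharpness and Least Squares Problems

### 5.1 A Symmetric Example

The right-hand side of (1.1) has the correct order in $\kappa$, $r$ and $s$. Let $\kappa\ge1$, $\kappa r\le s$, $n\ge2s$ and $I_+=\emptyset$, and consider
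$$
f(x):=\tfrac12\|x-e\|^2+\tfrac\xi2(e^Tx)^2,\qquad\xi:=\frac{\kappa-1}{2s}.
$$
Assumption 2.1 holds with $\mu=1$ and $L=\kappa$, and $v(r)=f(0)-r/(2+2\xi r)$.

Choose the parameters as in Theorem 4.7, and solve all subproblems as in Remark 4.3. Let $\bar\lambda^{k+1}$ be zero, or the projection of $\lambda^k$ onto a box that treats all $n$ coordinates alike. By symmetry, every $x^k$ is a multiple of $e$. Limit points are feasible, so $\hat x=0$, and
$$
\frac{f(\hat x)-v(r)}{f(\hat x)-v(s)}=\frac rs\cdot\frac{1+\xi s}{1+\xi r}>\frac{\kappa r}{3s}.
$$
Thus the constant $64$ cannot be replaced by $1/3$, however large $\alpha_1$ is.

### 5.2 Best Subset Selection

Let $f(x)=\frac12\|Ax-d\|^2$, where $A\in\mathbb R^{m\times n}$ has columns $A_j$.

Suppose first that the entries of $A$ are independent $N(0,1/m)$ variables, and that $m\ge c_0\,s\log(2n/s)$ for a sufficiently large absolute constant $c_0$. Except with probability exponentially small in $m$, we then have
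$$
\tfrac23\|x\|^2\le\|Ax\|^2\le\tfrac43\|x\|^2\qquad\text{whenever }\|x\|_0\le2s,
$$
see [8, Chapter 9]. On this event we may take $\kappa=2$. With the parameters of Corollary 4.8(b), Algorithm 3.1 then recovers every nonzero $z\in X$ with $\|z\|_0<s/128$ from $d=Az$. Corollary 4.8(c) gives stability under noise when $s\ge256\|z\|_0$.

In this application the cardinality constraint is inactive at $z$. For incoherent matrices, the method also finds global minimizers that use the entire budget.

**Theorem 5.1.** *Let $f(x)=\frac12\|Ax-d\|^2$, where $\|A_j\|=1$ for all $j$ and $|A_i^TA_j|\le\frac1{20s}$ for $i\ne j$. Let $z$ be a CC-M-stationary point of (2.1) with*
$$
\|z\|_0=s,\qquad\|A^T(Az-d)\|_\infty\le\frac{z_{\min}}{20\sqrt s}.
$$
*Then $z$ is the unique global minimizer of (2.1). If Algorithm 3.1 is run with parameters satisfying (4.16) for $\delta:=\min\{1,z_{\min}^2\}$, then $x^k\to z$.*

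*Proof.* By Gershgorin's theorem, Assumption 2.1 holds with $\mu=0.9$ and $L=1.1$. Let $R:=\operatorname{supp}z$, so that $\nabla f(z)$ vanishes on $R$.

Let $x\ne z$ be CC-M-stationary. Its support omits $\ell\ge1$ indices of $R$ and contains at most $\ell$ indices outside $R$. Estimating the lower bound in (2.3) coordinatewise gives
$$
f(x)-f(z)\ge\ell\Big(\frac\mu2z_{\min}^2-\frac{\|\nabla f(z)\|_\infty^2}{2\mu}\Big)\ge0.44\,z_{\min}^2 .
$$
This proves the first assertion. By Proposition 4.2, the second one follows if $Q(w^1)<f(z)+0.4z_{\min}^2$. Suppose this inequality fails. In the notation of Section 4.2, every iterate then satisfies
$$
\Delta:=Q(w)-f(z)\ge0.4\,z_{\min}^2\ge0.4\,\delta .
$$

Define $U$ as in Lemma 4.5, with $b:=\frac1{2s}$ and $c:=\frac1{10n}$. Then $\omega=0.72/s$ and $1.07bs+cn\le1$. On $Y$, we have $0\le U\le\frac15$ and $\|\nabla U\|\le C$, and $\nabla U$ has Lipschitz constant $2$.

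*Step 1: Estimates at iterates with $H\subseteq R$.*

For $\alpha\ge C/\delta^2$, inequality (4.12) gives
$$
\nabla U(y)^Tq\ge\frac{0.7\Delta}{s\alpha}-\zeta-\mathcal E. \tag{5.1}
$$
Let $j\notin R$. Since $\tilde x-z$ is supported in $R$, the assumptions imply
$$
|u_j|\le|A_j^TA(\tilde x-z)|+|\partial_jf(z)|\le\frac{\|\tilde x-z\|+z_{\min}}{20\sqrt s}.
$$
By (2.3) and (4.11), $0.45\|\tilde x-z\|^2\le f(\tilde x)-f(z)\le\Delta+C\alpha^{-1/2}$. Together with $z_{\min}^2\le2.5\Delta$, this yields $10u_j^2\le0.24\Delta/s+C\alpha^{-1/2}$.

If in addition $y_j\le1$, then $\eta_j=0$ and $y_j^3\ge\frac18$. Hence (4.8) and (4.11) show that
$$
q_j\le\frac{8p_j^2}\alpha-\zeta\le\frac{0.3\Delta}{s\alpha}-\zeta+24\mathcal E .
$$
Subtracting this from (5.1) eliminates $\zeta$:
$$
\nabla U(y)^Tq-q_j\ge\frac{0.4\Delta}{s\alpha}-25\mathcal E\qquad\text{for all }j\notin R\text{ with }y_j\le1. \tag{5.2}
$$

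*Step 2: Every iterate satisfies $H\subseteq R$.*

Otherwise, let $w''$ be the first iterate with $y''_j<\frac12$ for some $j\notin R$. Let $w'$ be the successor of the last earlier iterate with $y_j\ge1$. It exists because the method starts at $y=e$, and $y_j'\ge\frac{19}{20}$ by Lemma 4.4.

Inequality (5.2) applies to every step from $w'$ to $w''$. Each of these steps therefore increases $U(y)-y_j$ by at most $25t\mathcal E+t^2\|q\|^2$. By (4.10),
$$
y_j''\ge y_j'+U(y'')-U(y')-\tfrac{25}{400}\ge\tfrac{19}{20}-\tfrac15-\tfrac1{16}>\tfrac12,
$$
a contradiction.

*Step 3: Conclusion.*

Consider the last iterate, where $\|q\|\le\epsilon_1$ and $\mathcal E\le\epsilon_1$. If $y_j\le1$ for some $j\notin R$, then (5.2) gives $\Delta/\alpha\le C\epsilon_1$.

Otherwise, $y_j>1$ for all $n-s$ indices outside $R$. If $\zeta>0$, then $e^Ty<n-s$, so $y_i<0$ for some $i\in R$, and (4.8) gives $q_i\le-\zeta$. Thus $\zeta\le\epsilon_1$, and (5.1) again gives $\Delta/\alpha\le C\epsilon_1$.

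Since $\Delta\ge0.4\delta$, both cases contradict the choice of $\epsilon_1$. ∎

## 6 Final Remarks

Under Assumption 2.1 and the stated choices of initialization, parameters and inner solver, the safeguarded ALM selects a support of provable quality in its first subproblem. The later iterations preserve the value reached there, up to a small error, for every bounded choice of safeguarded multipliers. Feasibility of the limit points, which is a hypothesis in [12, Theorem 4.3], is part of the conclusion. With equality in (4.16), Remark 4.3 bounds the number of gradient steps in the first subproblem by a polynomial in the data and in $1/\delta$. We claim no polynomial lower bound for $\delta_0$, and we have not optimized the constants.

The results cover long-only mean-variance objectives with a positive definite covariance matrix, but not the additional return, budget and upper bound constraints of the portfolio model in [12]. Some restriction on side constraints is unavoidable for an efficient method. Unless P = NP, the minimum number of nonzero entries in a solution of a linear system cannot be approximated in polynomial time within any constant factor [1]. Under arbitrary linear equations, a constant-factor slack in the budget therefore does not even make feasibility tractable, although one may take $f(x)=\frac12\|x\|^2$ with $\kappa=1$.

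It remains open which structured side constraints admit an analogue of Theorem 4.7. Our proofs also use gradient steps for $y$ in the first subproblem, so they do not cover inner solvers that take Newton steps in both variables.
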